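# Legitimate ground-truth-free uncertainty scoring with any number of classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uncertainty score is hard to validate because the quantity it should track is never observed. Pignet, Regniez and Klein showed that in binary classification a test-set metric, UQ-C-index, is maximized exactly by the scores that rank inputs like the model's misalignment with the Bayes classifier. This paper removes the restriction to two classes. With three classes, UQ-C-index can be *minimized* by this ground truth, and no metric built analytically from averages can replace it. We construct a rank-invariant metric that has the right maximizers for every number of classes and is computable in quadratic time. Its distance to its maximum controls the distance to the ground truth from both sides, with a distortion that is optimal up to a universal constant. We also prove a finite-sample guarantee for choosing among scores, and a nearly matching lower bound.

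## 1 INTRODUCTION

A classifier deployed in a sensitive application is often paired with a scoring function $s$, whose role is to rank inputs from most to least trustworthy. Choosing between scoring functions is difficult, since a test set records labels and not uncertainties. Pignet et al. (2025) proposed a criterion for uncertainty quantification (UQ) metrics: a metric is legitimate when its maximizers are the scorings that rank inputs like an interpretable ground truth.

Let $(X,Y)$ be an input-label pair with $Y\in\{1,\dots,K\}$, let $p_X$ be the law of $X$, and let $\pi_y(x)=P(Y=y\mid X=x)$. The Bayes classifier is $y^*(x)=\arg\max_y\pi_y(x)$, and its accuracy is $\mathrm{ACC}^*$. A trained model outputs a probability vector $\hat\pi(x)$ and predicts $\hat y(x)=\arg\max_y\hat\pi_y(x)$. Pignet et al. study two ground truths,

$$\phi(x)=1-\pi_{\hat y(x)}(x),\qquad \varphi(x)=1-\hat\pi_{y^*(x)}(x).$$

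The first is the probability of an error. The second is the mass that the model puts on non-optimal decisions.

They tie $\phi$ to the widely used UQ-AUC. That link does not depend on $K$, because being misclassified is a binary event. For $\varphi$ they introduce a new metric, UQ-C-index. Their Theorem 2.5 states that, **if $K=2$** and $\hat\pi(X)$ has no atom, its maximizers are exactly the scorings that rank like $\varphi$. For more classes they suggest one-versus-rest extensions, and two of their three real datasets are multi-class.

This paper determines what becomes of that theorem for arbitrary $K$. It contributes the following.

- We show that the theorem holds for every $K$ when the Bayes label has probability above $1/\sqrt2$, and that this threshold is sharp (Theorem 2.1).
- We show that for $K\ge3$ no metric built analytically from averages has the right maximizers in general. This includes one-versus-rest averages (Theorem 2.2).
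- **Our main result is a metric, UQ-M-index, that has the right maximizers for every $K$ and at every noise level**, together with a two-sided bound for near-maximizers (Theorem 2.3).
- We give an exact algorithm, a distribution-free estimation bound, and an oracle inequality for selecting a scoring from a finite test set (Theorems 2.4 and 2.5).
- We prove that the two-sided bound is optimal up to a constant, and that the selection rate is nearly optimal (Theorems 2.6 and 2.7).

### 1.1 Scope

**This paper is about evaluation.** The model and the candidate scorings are fixed before the test set is drawn. Test points are i.i.d. and carry one label each.

**This paper is theoretical.** We report no experiments. Section 4 works out an example in closed form.

## 2 TYING A METRIC TO BAYES MISALIGNMENT BEYOND TWO CLASSES

This section first delimits what UQ-C-index and its relatives can achieve. It then introduces the new metric, studies it on finite test sets, and examines its optimality.

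We use the misclassification gap, the margin, and the separation of a softmax entry from the others:

$$\Delta(x,y)=1-\hat\pi_y(x),\qquad m(x)=\pi_{y^*(x)}(x)-\max_{y\ne y^*(x)}\pi_y(x),$$

$$\rho(x,y)=\tfrac12\min_{z\ne y}|\hat\pi_z(x)-\hat\pi_y(x)|.$$

A scoring is any measurable real function of $x$. Write $S=s(X)$, $\Phi=\varphi(X)$ and $\Delta=\Delta(X,Y)$, and use primes for an independent copy. The scorings that rank like $\varphi$ form the class

$$\mathcal E_\varphi=\{s:\ \operatorname{sgn}(S'-S)=\operatorname{sgn}(\Phi'-\Phi)\text{ a.s.}\}.$$

The Kendall coefficient of a scoring is $\kappa(s;\varphi)=E[\operatorname{sgn}(S'-S)\operatorname{sgn}(\Phi'-\Phi)]$.

A *problem* is a triple $(p_X,\pi,\hat\pi)$. It is *tie-free* if $m(X)>0$ and $\rho(X,y^*(X))>0$ almost surely. It is *regular* if, in addition, $\Phi$ has no atom. Uniqueness of the Bayes label is implicit in the definition of $\varphi$. Given this, every problem covered by Theorem 2.5 of Pignet et al. is regular.

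### 2.1 Range of validity of UQ-C-index

We give half credit to tied scores, since a constant scoring would otherwise be optimal. UQ-C-index is then

$$\mathrm C(s)=P(S<S'\mid\Delta<\Delta')+\tfrac12P(S=S'\mid\Delta<\Delta').$$

**Theorem 2.1 (Maximizing UQ-C-index).**

1. Consider a regular problem in which either $K=2$ or $\max_y\pi_y(X)>1/\sqrt2$ almost surely. The maximizers of $\mathrm C$ are exactly the members of $\mathcal E_\varphi$.
2. For every $K\ge3$ and $\theta\in(1/2,1/\sqrt2]$, this conclusion fails on some regular problem with $\max_y\pi_y\equiv\theta$.
3. For every $K\ge3$, there is a regular problem on which $\mathrm C(s)=\frac12-\frac1{100}\kappa(s;\varphi)$ for all $s$. On it, $\mathcal E_\varphi$ is the set of minimizers of $\mathrm C$.

Appendix B contains the proof. One might hope to repair the index by reweighting pairs, comparing larger tuples, or collecting several labels per input. The next result excludes all of these.

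Fix $(p_X,\hat\pi)$. Call a metric $F$ *moment-based* if, for each $s$ and all $\pi$ with positive entries,

$$F(s)=\Psi(EH_1,\dots,EH_q).$$

Here the $H_i$ are bounded statistics of a test set of fixed finite size, with a fixed finite number of conditionally independent labels per input, and $\Psi$ is real-analytic on an open set. The $H_i$ and $\Psi$ may depend on $(p_X,\hat\pi,s)$ in any way, but not on $\pi$. Means of bounded U-statistics are moment-based. So are UQ-AUC, UQ-C-index and their one-versus-rest averages, provided their denominators do not vanish.

**Theorem 2.2.** For every $K\ge3$, there is a pair $(p_X,\hat\pi)$ for which no moment-based metric has $\mathcal E_\varphi$ as its set of maximizers on all regular problems $(p_X,\pi,\hat\pi)$.

The proof is in Appendix C. A multi-class version of the binary theorem therefore needs a metric of another kind.

### 2.2 Checking for misalignment with any number of classes

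Given $X=x$, the gap $\Delta$ takes one of the $K$ values $\Delta(x,y)$, and $\varphi(x)$ is the value attached to the most likely label. These $K$ values can be read from the model output. We surround each of them with a tent that is narrow enough not to overlap the others:

$$T(u;x,y)=\Big(1-\frac{|u-\Delta(x,y)|}{\rho(x,y)}\Big)_+,$$

with $T=0$ when $\rho(x,y)=0$. Let $\mathcal G$ be the set of nondecreasing maps from $\mathbb R$ to $[0,1]$. We define **UQ-M-index**, where M stands for modal, by

$$\mathrm M(s)=\sup_{g\in\mathcal G}\ E\,T\big(g(S);X,Y\big).\tag{1}$$

This metric has no tuning parameter and depends only on the law of $(S,\hat\pi(X),Y)$. It is unchanged by strictly increasing transformations of $s$.

To measure how far a scoring is from ranking like $\varphi$, we use

$$D(s)=\inf_{g\in\mathcal G}E\,|g(S)-\Phi|.$$

If $\Phi$ has a density bounded by $\beta$, this distance controls the Kendall coefficient:

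$$1-\kappa(s;\varphi)\le16\beta D(s).\tag{2}$$

For $\gamma,r>0$, let $\mathcal P(\gamma,r)$ be the set of regular problems with $m(X)\ge\gamma$ and $\rho(X,Y)\ge r$ almost surely. The second condition concerns only the labels that can occur at $X$.

**Theorem 2.3 (Maximizing UQ-M-index).** Let $K\ge2$ be arbitrary and let the problem be tie-free. Then $\max_s\mathrm M(s)=\mathrm{ACC}^*$, and the following are equivalent:

- (a) $s$ maximizes $\mathrm M$;
- (b) $D(s)=0$;
- (c) $P(\Phi<\Phi',\ S\ge S')=0$.

In particular, on every regular problem, **$s$ maximizes $\mathrm M$ if and only if $s\in\mathcal E_\varphi$**. On $\mathcal P(\gamma,r)$, every scoring satisfies

$$\gamma\,D(s)\ \le\ \mathrm{ACC}^*-\mathrm M(s)\ \le\ D(s)/r.\tag{3}$$

Appendix D proves the theorem and (2).

The value of the index has a direct meaning. If $T(g(S);X,Y)>0$, then $Y$ is the label whose gap is nearest to $g(S)$. For the best $g$, predicting this nearest label therefore has accuracy at least $\mathrm M(s)$. A scoring whose index exceeds the accuracy of $\hat y$ can thus be used to improve the model's predictions.

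### 2.3 Checking scoring functions on a finite test set

For a test set $(X_i,Y_i)_{i\le n}$, define

$$\widehat{\mathrm M}_n(s)=\max_{g\in\mathcal G}\frac1n\sum_{i=1}^nT\big(g(s(X_i));X_i,Y_i\big).$$

**Theorem 2.4 (Estimating UQ-M-index).** The value $\widehat{\mathrm M}_n(s)$ can be computed exactly in $O(nK+n^2)$ operations. For every problem, scoring $s$, integer $1\le N\le n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$|\widehat{\mathrm M}_n(s)-\mathrm M(s)|\le9\sqrt{\frac Nn}+P\Big(0<\rho(X,Y)<\frac1N\Big)+\sqrt{\frac{\log(2/\delta)}{2n}}.$$

The proof is in Appendix E. Taking $N=\lceil\sqrt n\,\rceil$ shows that the estimate is consistent on every problem. The variable $\rho(X,Y)$ is observed, so the middle term can itself be estimated.

In practice, a metric serves to choose one of several UQ methods. For this task the rate improves from $n^{-1/2}$ to nearly $n^{-1}$.

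**Theorem 2.5 (Selecting with UQ-M-index).** Consider a problem in $\mathcal P(\gamma,r)$, and let $\hat s$ maximize $\widehat{\mathrm M}_n$ among fixed scorings $s_1,\dots,s_L$. With probability at least $1-\delta$,

$$D(\hat s)\le\frac8{\gamma r}\min_{l\le L}D(s_l)+\frac{16}{\gamma^2n}\Big(\frac{\log(n+1)}r+\log\frac{3L}\delta\Big).\tag{4}$$

The proof is in Appendix F. The number of classes does not appear in (3) or (4), although it may affect $\gamma$ and $r$.

### 2.4 Checking that the guarantees cannot be much improved

The ratio between the two sides of (3) is $1/(\gamma r)$. One may ask whether this factor is an artifact of the tents. It is not.

**Theorem 2.6.** Let $K\ge3$, $0<\gamma\le1/14$ and $0<r\le1/20$. Let $F$ be any metric such that $F(s)$ depends only on the law of $(S,\hat\pi(X),Y)$. There are a problem in $\mathcal P(\gamma,r)$ and scorings $s,\tilde s$ with

$$F(s)\ge F(\tilde s),\qquad D(s)\ge\frac1{40},\qquad D(\tilde s)\le12\gamma r.$$

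Consequently, if $c_1D\le\sup F-F\le c_2D$ throughout $\mathcal P(\gamma,r)$ with $c_1>0$, then $c_2/c_1\ge1/(480\gamma r)$.

The proof, in Appendix G, also shows that no such metric can dispense with the condition $\rho(X,y^*(X))>0$ in Theorem 2.3.

The last result concerns the second term of (4). It applies to every selection rule, including randomized rules and rules that inspect the raw inputs.

**Theorem 2.7.** For every $\eta\in(0,1)$ there is $c>0$ with the following property. For all $K\ge3$, $0<\gamma\le c$, $0<r\le1/80$ and $n\ge1$, there exist $(p_X,\hat\pi)$ and two scorings such that, for any rule $\hat s$ choosing between them from $n$ test points, some $\pi$ satisfies all of the following:

- the problem $(p_X,\pi,\hat\pi)$ lies in $\mathcal P(\gamma,r)$;
- one of the two scorings lies in $\mathcal E_\varphi$;
- with probability at least $1/3$, $\ D(\hat s)\ge c\,\min\Big\{1,\dfrac1{\gamma^2\,r^{1-\eta}\,n}\Big\}$.

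The proof is in Appendix H. The exponents of $n$, $\gamma$ and $r$ in the second term of (4) are thus all sharp. A factor $r^{-\eta}\log(n+1)$ remains between the two bounds, and we do not close it.

## 3 RELATED WORK

The closest work is Pignet et al. (2025), to whom we owe the ground truth $\varphi$, the class $\mathcal E_\varphi$, UQ-C-index, and the case $K=2$ of Theorem 2.1. We know of no multi-class version of their result. Paplhám et al. (2026) evaluate uncertainty scores against different targets, the risk and the regret of the model, using datasets with annotator distributions.

The reduction of a concordance index to pairwise preferences comes from Clémençon et al. (2008). Nowak-Vila et al. (2023) show, in survival analysis, that these preferences can be cyclic and that the maximizer can then depend on the input distribution. Theorem 2.1 relies on the same reduction.

Definition (1) combines existing ideas. Assessing discrimination after monotone recalibration is the approach of Dimitriadis et al. (2021) and Gneiting and Resin (2023). Isotonic regression towards the mode, with a quadratic-time dynamic program, is due to Sager and Thisted (1982), and kernel criteria for modal regression go back to Lee (1989). For general densities the mode is not the optimizer of any expected loss (Heinrich, 2014). What makes (1) exact is that the possible values of $\Delta$ are known, so the bandwidth can be read from the softmax vector. The fast rate in Theorem 2.5 uses a margin condition in the manner of Massart and Nédélec (2006).

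The negative results also adapt known methods. The mixture in Theorem 2.6 is a quantitative form of the convex level set argument of property elicitation (Osband, 1985; Lambert et al., 2008). Casalaina-Martin et al. (2017) derive obstructions from the fact that multi-observation losses are polynomial in the label distribution. That a polynomial cannot sign-represent a quadrant is an idea of Minsky and Papert (1969), and it underlies Theorems 2.2 and 2.7. The latter also uses moment-matching priors (Lepski et al., 1999; Cai and Low, 2011).

### 3.1 Summary of the comparison between metrics

UQ-C-index remains a natural choice for two classes, or when the Bayes label is known to have probability above $1/\sqrt2$. It is a simple pairwise statistic, and it needs no separation between softmax entries.

UQ-M-index stays legitimate outside this range. In exchange, it is sensitive to close softmax entries, and its empirical version is biased upwards. Theorem 2.6 shows that the first feature is unavoidable. Theorem 2.2 shows that no legitimate multi-class metric has a bounded unbiased estimator.

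## 4 A CLOSED-FORM EXAMPLE

Let $X=t$ be uniform on $[0.1,0.2]$, with

$$\pi\equiv(0.3,\,0.3,\,0.4),\qquad\hat\pi(t)=(t,\ t+0.1,\ 0.9-2t).$$

The model always predicts the Bayes label, so the softmax baseline $1-\hat\pi_{\hat y}$ equals $\varphi$. We compare this perfect scoring with its opposite.

| Scoring | $\kappa(s;\varphi)$ | UQ-C-index | UQ-M-index |
|---|---|---|---|
| $\varphi$ | $1$ | $0.49$ (minimum) | $0.4$ (maximum) |
| $-\varphi$ | $-1$ | $0.51$ (maximum) | at most $0.395$ |

The UQ-C-index values are computed in Appendix B. The last entry follows from (3), with $\gamma=0.1$ and the bound $D(-\varphi)\ge1/20$ of Appendix G. On a large test set, UQ-C-index selects the worst possible ranking and UQ-M-index selects the best.

## 5 CONCLUSION

A ranking of inputs by misalignment with the Bayes classifier can be validated from ordinary test data with any number of classes. Beyond two classes, concordance indices and their variants do not suffice, but a monotone fit to the mode of the misclassification gap does. The resulting metric has the right maximizers, optimal distortion up to a constant, and a nearly optimal selection rate.

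When the observed label often has a softmax entry close to another one, the guarantees require large test sets. Reporting the empirical distribution of $\rho(X,Y)$ alongside the index would make this visible. The behavior of the index on real benchmarks remains to be studied.

---

# Supplementary Materials

## A A MODEL SHARED BY THE COUNTEREXAMPLES

When $K>3$, probability vectors written with three entries are padded with zeros. For $0\le r\le1/20$ and $t\in[0,0.2]$, let

$$\hat\pi^{\,r}(t)=(t,\ t+2r,\ 1-2t-2r).$$

The corresponding gaps are

$$\Delta(t,1)=1-t,\qquad\Delta(t,2)=1-t-2r,\qquad\Delta(t,3)=2t+2r.\tag{5}$$

The first two decrease with $t$ and are at least $0.7$. The third increases with $t$ and is at most $0.5$. We have $\rho(t,3)\ge r$ for all $t$, and $\rho(t,1)=\rho(t,2)=r$ for $t\ge0.1$.

Except in Appendix H, we write $s_+=t$ and $s_-=-t$.

## B PROOF OF THEOREM 2.1

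Let $W=E[\operatorname{sgn}(\Delta'-\Delta)\mid X,X']$. On a regular problem $P(\Delta<\Delta')>0$, since $P(\Phi<\Phi')=1/2$ and both labels are Bayes labels with conditional probability at least $K^{-2}$. Exchanging the two copies gives

$$\mathrm C(s)=\frac12+\frac{E[\operatorname{sgn}(S'-S)\,W]}{4P(\Delta<\Delta')}.\tag{6}$$

**Part 1.** It suffices to show that $W\operatorname{sgn}(\Phi'-\Phi)>0$ almost surely. The numerator in (6) is then at most $E|W|$, with equality exactly when $s\in\mathcal E_\varphi$.

When both labels are Bayes labels, $\Delta'-\Delta=\Phi'-\Phi$, which is almost surely nonzero. Hence

$$W\operatorname{sgn}(\Phi'-\Phi)\ge2\max_y\pi_y(X)\,\max_y\pi_y(X')-1.$$

This is positive under the $1/\sqrt2$ condition.

Now let $K=2$. The variable $|\hat\pi_1(X)-\frac12|=|\Phi-\frac12|$ has no atom, so one of the two inputs, say $X$, almost surely has a strictly larger value of it. Both possible values of $\Delta'$ then lie strictly between the two possible values of $\Delta$. The sign of $\Delta'-\Delta$ is therefore that of $\Phi'-\Phi$ if $Y=y^*(X)$, and the opposite sign otherwise. Thus $W\operatorname{sgn}(\Phi'-\Phi)=m(X)>0$.

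**Part 2.** Let $X=(b,t)$ be uniform on $\{0,1\}\times[0,0.01]$. Take $\pi\equiv(\theta,1-\theta,0)$ and

$$\hat\pi(0,t)=(0.3+t,\ 0.1,\ 0.6-t),\qquad\hat\pi(1,t)=(0.2+t,\ 0.7,\ 0.1-t).$$

This problem is regular. Suppose $b=0$ and $b'=1$. Then $\Phi<\Phi'$. However, $\Delta<\Delta'$ when $Y=Y'=1$, and $\Delta>\Delta'$ for the other three label pairs. So $W=2\theta^2-1\le0$.

The scoring $s=\varphi-b$ agrees with the order of $\varphi$ within each group and reverses it between the groups. Hence $s\notin\mathcal E_\varphi$, while (6) gives $\mathrm C(s)\ge\mathrm C(\varphi)$.

**Part 3.** Take the problem of Section 4, whose model is $\hat\pi^{1/20}$. The ranges of the three gaps in (5) have disjoint interiors. For $y\ne z$, the contributions of the label pairs $(y,z)$ and $(z,y)$ to $W$ therefore cancel almost surely. The remaining pairs give

$$W=(0.4^2-0.3^2-0.3^2)\operatorname{sgn}(t'-t)=-0.02\operatorname{sgn}(\Phi'-\Phi).$$

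Since $P(\Delta<\Delta')=1/2$, the claim follows from (6). ∎

## C PROOF OF THEOREM 2.2

Let $X=t$ be uniform on $[0.1,0.2]$ and take the model $\hat\pi^{1/20}$. Let $\pi\equiv p$ range over the open simplex $\Sigma$ of dimension $K-1$. Suppose that a moment-based metric $F$ has the right maximizers on all regular problems.

Each $EH_i$ is a polynomial in $p$, so $G(p)=F(s_+)-F(s_-)$ is real-analytic on $\Sigma$.

If the unique mode of $p$ is 3, the problem is regular and (5) gives $s_+\in\mathcal E_\varphi$ and $s_-\notin\mathcal E_\varphi$. Hence $G(p)>0$. In the same way, $G(p)<0$ if the unique mode is 1 or 2.

By continuity, $G$ vanishes wherever $p_1=p_3$ and this common value exceeds all other entries. These points form a nonempty relatively open subset of the convex set $\Sigma\cap\{p_1=p_3\}$. By the identity theorem, $G$ vanishes on all of this convex set. But the set contains vectors whose unique mode is 2, where $G<0$. This is a contradiction. ∎

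## D PROOF OF THEOREM 2.3

### D.1 Intermediate results

**Lemma D.1.** Let $\rho(x,y^*(x))>0$ and $w=\min\{1,|u-\varphi(x)|/\rho(x,y^*(x))\}$. Then

$$m(x)\,w\le\pi_{y^*(x)}(x)-\sum_y\pi_y(x)T(u;x,y)\le w.$$

*Proof.* We omit $x$. The tent $T_y=T(u;x,y)$ is positive exactly on the open interval $O_y$ with center $\Delta(y)$ and radius $\rho(y)$. These intervals are disjoint, because $\rho(y)+\rho(z)\le|\Delta(y)-\Delta(z)|$ for $y\ne z$. Hence $\sum_yT_y\le1$.

Since $T_{y^*}=1-w$, we get $\sum_{y\ne y^*}T_y\le w$. The middle expression equals $\pi_{y^*}w-\sum_{y\ne y^*}\pi_yT_y$, and the subtracted sum lies between $0$ and $(\pi_{y^*}-m)w$. ∎

**Lemma D.2.** Condition (c) holds if and only if $\Phi=g(S)$ almost surely for some $g\in\mathcal G$.

*Proof.* If $\Phi=g(S)$, then $S\ge S'$ implies $\Phi\ge\Phi'$, which is (c).

Conversely, assume (c). For rational $v\in[0,1]$, let $q_v(a)=P(S\ge a,\Phi\le v)$ and $U_v=\{a:q_v(a)=0\}$. The set $U_v$ is upward closed. It is a countable union of half-lines $[a,\infty)$ with $q_v(a)=0$, so $P(S\in U_v,\Phi\le v)=0$. Moreover, (c) gives

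$$E\big[\mathbf 1_{\Phi'>v}\,q_v(S')\big]=P(\Phi\le v<\Phi',\ S\ge S')=0,$$

so $P(S\notin U_v,\Phi>v)=0$.

Thus, almost surely, $S\in U_v\Leftrightarrow\Phi>v$ for all rational $v\in[0,1]$. Set $g(a)=\sup\{v:a\in U_v\}$, with $\sup\emptyset=0$. Then $g\in\mathcal G$ and $g(S)=\Phi$ almost surely. ∎

### D.2 Main proof

By Helly's selection theorem, every sequence in $\mathcal G$ has a subsequence converging at every point to a member of $\mathcal G$. The integrands defining $\mathrm M(s)$ and $D(s)$ are bounded and continuous in $g(S)$. By dominated convergence, the supremum and the infimum are attained.

Put $w_g=\min\{1,|g(S)-\Phi|/\rho(X,y^*(X))\}$. Integrating Lemma D.1 gives, for all $g\in\mathcal G$,

$$E[m(X)w_g]\le\mathrm{ACC}^*-E\,T(g(S);X,Y)\le E\,w_g.\tag{7}$$

Since $m(X)>0$, it follows that $\mathrm M(s)\le\mathrm{ACC}^*$, with equality exactly when $g(S)=\Phi$ almost surely for some $g\in\mathcal G$. This condition holds for $s=\varphi$, so it is equivalent to (a). It is equivalent to (b) because the infimum is attained, and to (c) by Lemma D.2.

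If $\Phi$ has no atom, then $\Phi\ne\Phi'$ almost surely. Condition (c) and its version with the copies exchanged then say precisely that $s\in\mathcal E_\varphi$.

On $\mathcal P(\gamma,r)$, the Bayes label has positive conditional probability, so $r\le\rho(X,y^*(X))\le1/2$ almost surely. Therefore

$$|g(S)-\Phi|\le w_g\le|g(S)-\Phi|/r.$$

Inserting this in (7) and taking infima over $g$ proves (3). ∎

### D.3 Proof of inequality (2)

Fix $g\in\mathcal G$ and let $e=|g(S)-\Phi|$. On the event $\{\Phi<\Phi',S\ge S'\}$ we have $g(S)\ge g(S')$, hence

$$0<\Phi'-\Phi\le e+e'\le2\max(e,e').$$

Conditioning on $X$ gives $P(0<\Phi'-\Phi\le2e)\le2\beta Ee$. Conditioning on $X'$ gives the same bound for $e'$. Therefore

$$1-\kappa(s;\varphi)=2E\big[(1-\operatorname{sgn}(S'-S))\mathbf 1_{\Phi<\Phi'}\big]\le4P(\Phi<\Phi',S\ge S')\le16\beta Ee.$$

Taking the infimum over $g$ concludes the proof. ∎

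## E PROOF OF THEOREM 2.4

Write $S_i=s(X_i)$ and $T_i(u)=T(u;X_i,Y_i)$.

### E.1 Computation

Let $\mathcal V$ consist of $0$, $1$ and the $n$ observed gaps. Each $T_i$ is convex between consecutive points of $\mathcal V$.

Draw one uniform variable $\xi$ on $[0,1]$. For consecutive $v<v'$ in $\mathcal V$, round $u\in[v,v')$ to $v'$ if $\xi<(u-v)/(v'-v)$, and to $v$ otherwise. This rounding is nondecreasing in $u$ and has mean $u$. By Jensen's inequality, applying it to $g$ does not decrease the objective on average. So some optimal $g$ takes its values in $\mathcal V$.

Group the indices by equal score, as $G_1,\dots,G_q$ in increasing order of score. For $v\in\mathcal V$, set $Q_0(v)=0$ and

$$Q_j(v)=\sum_{i\in G_j}T_i(v)+\max_{v'\in\mathcal V,\ v'\le v}Q_{j-1}(v').$$

Then $n\widehat{\mathrm M}_n(s)=\max_vQ_q(v)$. With running maxima, the recursion costs $O(n^2)$. Computing the separations costs $O(nK)$.

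### E.2 Estimation

Changing one test point changes $\widehat{\mathrm M}_n(s)$ by at most $1/n$. By McDiarmid's inequality, it lies within $\sqrt{\log(2/\delta)/(2n)}$ of its mean with probability at least $1-\delta$. Its mean is at least $\mathrm M(s)$, so it remains to bound the mean from above.

Let $h_i=T_i\,\mathbf 1\{\rho(X_i,Y_i)\ge1/N\}$. These functions are $N$-Lipschitz with values in $[0,1]$. Symmetrization with independent uniform signs $\sigma_i$ gives

$$E\widehat{\mathrm M}_n(s)-\mathrm M(s)\le P\big(0<\rho(X,Y)<1/N\big)+\frac2nE\sup_{g\in\mathcal G}\sum_i\sigma_ih_i(g(S_i)).\tag{8}$$

Condition on the test set and sort it by score. We enlarge the supremum to all sequences $0\le u_1\le\dots\le u_n\le1$.

Split the indices into $N$ nonempty consecutive blocks of size at most $2n/N$. Given $u$, define $k_0=0$ and $k_N=N-1$. For $0<j<N$, define $k_j=\min\{N-1,\lfloor Nu_i\rfloor\}$, where $i$ is the last index of block $j$. There are at most $\binom{2N-2}{N-1}\le4^N$ possible vectors $k$. On block $j$, the $u_i$ lie in $[k_{j-1}/N,(k_j+1)/N]$. The lengths $\ell_j$ of these intervals sum to less than 2.

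Fix $k$, and let $R_k$ be the supremum of $\sum_i\sigma_ih_i(u_i)$ over the sequences with this vector. Summing over block $j$,

$$\sum_i\sigma_iu_i=\frac{k_{j-1}}N\sum_i\sigma_i+\int_{k_{j-1}/N}^{(k_j+1)/N}\sum_i\sigma_i\mathbf 1_{u_i>v}\,dv.$$

The first term does not depend on $u$ and has mean zero. The integrand is at most the largest suffix sum of the signs in the block, the empty suffix included. By Lévy's maximal inequality, this largest sum has mean at most $\sqrt{2n/N}$.

The contraction lemma states that applying $N$-Lipschitz functions coordinatewise multiplies $E\sup_u\sum_i\sigma_iu_i$ by at most $N$ (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). Hence

$$ER_k\le N\sum_j\ell_j\sqrt{2n/N}\le2\sqrt{2nN}.$$

Flipping one sign changes $R_k$ by at most 2, so $Ee^{\lambda(R_k-ER_k)}\le e^{n\lambda^2/2}$ for all $\lambda$. The maximal inequality for sub-Gaussian variables now gives

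$$E\max_kR_k\le2\sqrt{2nN}+\sqrt{2nN\log4}\le4.5\sqrt{nN}.$$

Substituting in (8) completes the proof. ∎

## F PROOF OF THEOREM 2.5

Let $N=\lceil1/r\rceil$ and partition $[0,1]$ into $N$ intervals of length $1/N$, called cells. For a cell $J$, put $\bar T(J;x,y)=\sup_{u\in J}T(u;x,y)$.

### F.1 Intermediate result

**Lemma F.1.** For almost every $x$ and every cell $J$, we have $\sum_{y:\pi_y(x)>0}\bar T(J;x,y)\le1$.

*Proof.* For almost every $x$, all labels in the sum satisfy $\rho(x,y)\ge r$. Consider their disjoint intervals $O_y$ from Lemma D.1. If $J$ meets at most one of them, the claim is immediate.

Otherwise, $J$ is contained in none of them. For $u\in J\cap O_y$, the set $J\cap O_y$ then contains the open segment from $u$ to an endpoint of $O_y$. So

$$T(u;x,y)=\frac{\operatorname{dist}(u,O_y^c)}{\rho(x,y)}\le\frac{|J\cap O_y|}r.$$

The sum is therefore at most $|J|/r\le1$. ∎

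### F.2 Main proof

Let $\alpha=\delta/(3L)$, $\Phi_i=\varphi(X_i)$, $A_i=\mathbf 1\{Y_i=y^*(X_i)\}$ and $\bar A=\frac1n\sum_iA_i$. Using independent uniform variables $\xi_i$, define

$$B_i=A_i\,\mathbf 1\{\xi_i\le\gamma/\max_y\pi_y(X_i)\}.$$

Then $P(B_i=1\mid X_i)=\gamma$. In Steps 1 and 2, $s$ is a fixed candidate and $S_i=s(X_i)$.

**Step 1: label noise.** For a cell $J$, set

$$a_i=1-\bar T(J;X_i,y^*(X_i)),\qquad Z_i(J)=A_i-\bar T(J;X_i,Y_i)-\tfrac12B_ia_i.$$

By Lemma F.1, the values of $\bar T$ at the non-Bayes labels that can occur sum to at most $a_i$. It follows that $|Z_i(J)|\le a_i$ and $E[Z_i(J)\mid X_i]\ge\gamma a_i-\gamma a_i/2$. Hoeffding's lemma gives

$$E[e^{-\gamma Z_i(J)}\mid X_i]\le\exp\big(-\gamma^2a_i/2+\gamma^2a_i^2/2\big)\le1.$$

For $g\in\mathcal G$, let $J_i$ be the cell containing $g(S_i)$. Given the inputs, monotonicity implies that $(J_i)_i$ is determined by the number of indices in each cell. So there are at most $(n+1)^{N-1}$ such sequences. By Markov's inequality and a union bound, with probability at least $1-\alpha$, all $g\in\mathcal G$ satisfy

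$$\sum_iZ_i(J_i)\ge-\frac{(N-1)\log(n+1)+\log(1/\alpha)}\gamma.\tag{9}$$

We also have, for each $i$,

$$A_i-T(g(S_i);X_i,Y_i)-Z_i(J_i)\ge\tfrac12B_i\,|g(S_i)-\Phi_i|.\tag{10}$$

Indeed, the left side is $(\bar T-T)+B_ia_i/2$, with both tents taken at the label $Y_i$. This is nonnegative, which settles the case $B_i=0$. If $B_i=1$, then $Y_i$ is the Bayes label and $a_i=1-\bar T$. The left side is then at least $(1-T)/2\ge|g(S_i)-\Phi_i|/2$.

**Step 2: sampling of the inputs.** We use the relative deviation inequality of Vapnik and Chervonenkis (Anthony and Shawe-Taylor, 1993; Boucheron et al., 2005, Theorem 5.1). Let $P_n$ be the empirical measure, and consider a class of events with at most $\Pi$ traces on any $2n$ points. With probability at least $1-\alpha$, every event $\Omega$ in the class satisfies

$$P_n(\Omega)\ge P(\Omega)-2\sqrt{P(\Omega)\log(4\Pi/\alpha)/n}.$$

In particular, $P_n(\Omega)\ge\frac12P(\Omega)-\frac2n\log(4\Pi/\alpha)$.

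Apply this to the events $\{B=1\}\cap(\{S\in U\}\,\triangle\,\{\Phi>v\})$, where $U\subseteq\mathbb R$ is upward closed and $v\in[0,1]$. Here $\Pi=(2n+1)^2$ works, and $4\Pi\le(n+1)^6$. Take $U=\{g>v\}$ and integrate over $v\in[0,1]$. We obtain, for all $g\in\mathcal G$,

$$\frac1n\sum_iB_i|g(S_i)-\Phi_i|\ge\frac\gamma2D(s)-\frac{12\log(n+1)+2\log(1/\alpha)}n.$$

Combining this with (9) and (10), and using $\gamma\le1$, we get with probability at least $1-2\alpha$

$$\bar A-\widehat{\mathrm M}_n(s)\ge\frac\gamma4D(s)-\frac{(N+5)\log(n+1)+2\log(1/\alpha)}{\gamma n}.\tag{11}$$

**Step 3: the best candidate.** Let $s^\circ$ minimize $D$ among the candidates, and let $g^\circ$ attain $D(s^\circ)$. Put $u_i=g^\circ(s^\circ(X_i))$ and $V_i=\min\{1,|u_i-\Phi_i|/r\}$. Then $A_i-T(u_i;X_i,Y_i)\le V_i$.

Since $V_i\in[0,1]$, we have $Ee^{V_i}\le1+2EV_i\le e^{2D(s^\circ)/r}$. By Markov's inequality, with probability at least $1-\alpha$,

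$$\bar A-\widehat{\mathrm M}_n(s^\circ)\le\frac2rD(s^\circ)+\frac{\log(1/\alpha)}n.\tag{12}$$

**Step 4: conclusion.** With probability at least $1-(2L+1)\alpha\ge1-\delta$, inequality (11) holds for all candidates and (12) holds as well. Since $\widehat{\mathrm M}_n(\hat s)\ge\widehat{\mathrm M}_n(s^\circ)$,

$$\frac\gamma4D(\hat s)\le\frac2rD(s^\circ)+\frac{(N+5)\log(n+1)+3\log(1/\alpha)}{\gamma n}.$$

Finally, $r\le1/2$ gives $N+5\le4/r$, and (4) follows. ∎

## G PROOF OF THEOREM 2.6

Let $X=(t,b)$, where $t$ is uniform on $[0.1,0.2]$ and $b$ is an independent Bernoulli variable with mean $6\gamma$. The model is $\hat\pi^{\,r}(t)$. We define two problems.

In problem I,

$$\pi(t,0)=\Big(\frac{1+\gamma}2,\ 0,\ \frac{1-\gamma}2\Big),\qquad\pi(t,1)=\Big(0,\ \frac23,\ \frac13\Big).$$

The margin is at least $\gamma$, and $\varphi=1-t-2rb$.

In problem II, $\pi$ is the constant $\bar\pi$ obtained by averaging these two vectors over $b$. We have $\bar\pi_2=4\gamma$ and $\bar\pi_3-\bar\pi_1=\gamma+6\gamma^2$. Hence $\bar\pi_3\ge(1-4\gamma)/2$, and $\bar\pi_3-\bar\pi_2\ge\frac12-6\gamma\ge\gamma$. The margin is again at least $\gamma$, and $\varphi=2t+2r$.

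Both problems lie in $\mathcal P(\gamma,r)$ and give $(t,Y)$ the same law. So $F(s_+)$ is the same in both, and so is $F(s_-)$.

In problem I, the map $g(a)=1+a$, clipped to $[0,1]$, shows that $D(s_-)\le2r\cdot6\gamma$. For $s_+$, take any $g\in\mathcal G$ and two inputs $(t,b)$ and $(t',b)$. The functions $g\circ s_+$ and $\varphi$ move in opposite directions between them, so the two absolute errors sum to at least $|t-t'|$. Choosing $t'=0.3-t$ and averaging gives

$$D(s_+)\ge\tfrac12E|2t-0.3|=\tfrac1{40}.$$

In problem II, $D(s_+)=0$, and the same reflection argument gives $D(s_-)\ge1/20$.

If $F(s_+)\ge F(s_-)$, use problem I with $(s,\tilde s)=(s_+,s_-)$. Otherwise use problem II with $(s,\tilde s)=(s_-,s_+)$. This proves the first claim. The second follows from

$$c_1/40\le\sup F-F(s)\le\sup F-F(\tilde s)\le12\gamma r\,c_2.\qquad∎$$

For $r=0$, both problems still have a positive margin and an atomless $\Phi$. Of the two scorings, only $s_-$ lies in $\mathcal E_\varphi$ in problem I, and only $s_+$ does in problem II. So $F$ cannot have the right maximizers in both, as claimed after the theorem.

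## H PROOF OF THEOREM 2.7

### H.1 Intermediate result

In the plane $\{v\in\mathbb R^3:v_1+v_2+v_3=0\}$, let $V_+$ be the set of vectors whose unique largest entry is the third. Let $V_-$ be the set of vectors whose unique largest entry is the first or the second.

**Lemma H.1.** For every $k\ge1$, there are finitely supported probability measures $\mu_\pm$ on $V_\pm\cap[-1,1]^3$ that give the same integral to every polynomial of degree at most $k$.

*Proof.* Use the coordinates $a=v_1-v_3$ and $b=v_2-v_3$. Then

$$V_+=\{a<0,\ b<0\},\qquad V_-=\{\max(a,b)>0,\ a\ne b\}.$$

Map each point to the vector of its nonconstant monomials in $(a,b)$ of degree at most $k$. We claim that the convex hulls of the images of $V_+$ and $V_-$ intersect.

If they do not, the separating hyperplane theorem gives a nonzero polynomial $Q$ with $Q\ge0$ on $V_+$ and $Q\le0$ on $V_-$. Write $Q=a^jR$ with $j\ge0$ and $R(0,\cdot)\not\equiv0$. Pick $b_0<0<b_1$ with $R(0,b_0)\ne0$ and $R(0,b_1)\ne0$.

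For small $a\ne0$, the point $(a,b_0)$ is in $V_+$ when $a<0$ and in $V_-$ when $a>0$. This forces $j$ to be odd. The point $(a,b_1)$ is in $V_-$ for both signs of $a$, which forces $j$ to be even. This contradiction proves the claim.

A common point of the hulls gives two finitely supported measures with matching moments. Since $V_\pm$ are cones, a common rescaling brings their supports into $[-1,1]^3$. ∎

### H.2 Main proof

**Construction.** Take $k=\lceil2/\eta\rceil$ and the measures $\mu_\pm$ of Lemma H.1. Let $3\gamma_k>0$ be the minimum, over their supports, of the difference between the two largest entries. Set $c=\gamma_k^2/(480\cdot320)$, so that $\gamma\le c\le\gamma_k$. Define

$$\lambda=\frac\gamma{\gamma_k}\le1,\qquad N=\Big\lfloor\frac1{80r}\Big\rfloor,\qquad h=\frac1{10N}\ge8r,\qquad\varepsilon=\min\Big\{1,\frac{N(3N)^{-\eta}}{n\lambda^2}\Big\}.$$

For $1\le j\le N$, let $I_j=[0.1+(j-1)h,\ 0.1+(j-\frac12)h]$, and let $I$ be their union. The input $X=t$ is uniform on $I$ with probability $\varepsilon$, and uniform on $[0,0.1)$ otherwise. The model is $\hat\pi^{\,r}$. The two scorings are

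$$s_+(t)=t,\qquad s_-(t)=\begin{cases}t&\text{if }t<0.1,\\1-t&\text{if }t\in I.\end{cases}$$

We define two priors on $\pi$, indexed by $\pm$. On $[0,0.1)$ the label is always 3. On $I_j$ we set $\pi_y=(1+\lambda v^{(j)}_y)/3$ for $y\le3$, where the vectors $v^{(j)}$ are drawn independently from $\mu_\pm$. Every resulting problem lies in $\mathcal P(\gamma,r)$.

**Cost of a wrong choice.** Under the prior $+$, we have $\varphi=2t+2r$ everywhere, so $s_+\in\mathcal E_\varphi$.

Under the prior $-$, the restriction of $\varphi$ to each $I_j$ is either $1-t$ or $1-t-2r$. Distinct intervals are at least $h/2\ge4r$ apart. Hence $\varphi(t)-\varphi(t')\ge(t'-t)/2$ for all $t<t'$ in $I$. On $[0,0.1)$, $\varphi$ is increasing and smaller than all its values on $I$. So $s_-\in\mathcal E_\varphi$.

Under either prior, the other scoring reverses the order of $\varphi$ on $I$. For any $g\in\mathcal G$, its absolute errors at $t,t'\in I$ therefore sum to at least $|t-t'|/2$.

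The uniform density on $I$ equals 20. So independent uniform points of $I$ satisfy $P(|t-t'|\le u)\le40u$, and hence $E|t-t'|\ge1/80$. The wrong scoring thus has $D\ge\varepsilon/320$. Since $N\ge1/(160r)$,

$$\frac\varepsilon{320}\ge c\,\min\Big\{1,\frac1{\gamma^2r^{1-\eta}n}\Big\}.\tag{13}$$

**Indistinguishability.** Let $P_\pm$ be the laws of the test set, averaged over the two priors. The inputs have the same law under both. Given the inputs, the label vectors of different intervals are independent, and the labels outside $I$ are deterministic.

Suppose $I_j$ contains $n_j$ inputs. With respect to the uniform law on $\{1,2,3\}^{n_j}$, their labels have density

$$f_\pm(y)=\int\prod_{i=1}^{n_j}(1+\lambda v_{y_i})\,d\mu_\pm(v).$$

With $\nu=\mu_+-\mu_-$,

$$\|f_+-f_-\|_2^2=\iint\Big(1+\frac{\lambda^2\langle v,v'\rangle}3\Big)^{n_j}d\nu(v)\,d\nu(v')\le4\sum_{i>k}\binom{n_j}i\lambda^{2i}.$$

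Here the terms of degree $i\le k$ vanish by Lemma H.1. The others are bounded using $|\langle v,v'\rangle|\le3$ and the fact that $|\nu|$ has total mass 2. The total variation distance for this interval is at most $\frac12\|f_+-f_-\|_2$.

Let $z=n\varepsilon\lambda^2/N$, so that $z\le(3N)^{-\eta}\le1$. We have $E\binom{n_j}i\lambda^{2i}=\binom ni(\varepsilon\lambda^2/N)^i\le z^i/i!$. Summing over the intervals and applying Jensen's inequality gives

$$\mathrm{TV}(P_+,P_-)\le N\Big(\sum_{i>k}\frac{z^i}{i!}\Big)^{1/2}\le Nz^{(k+1)/2}\le\frac13,$$

where the last step uses $\eta(k+1)/2\ge1$.

Any rule therefore satisfies $P_+(\hat s=s_-)+P_-(\hat s=s_+)\ge2/3$. One of the two terms is at least $1/3$, so some $\pi$ in the support of the corresponding prior makes the rule choose wrongly with probability at least $1/3$. Together with (13), this proves the theorem. ∎
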